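# Optimizing Loops and Limits by Induction on the Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing a convex loss that is the limit of increasingly expensive approximations. The main theorem of Beatson and Adams (2019) states that stochastic gradient descent with randomized telescope estimators reaches instantaneous regret $\mathcal O(\tilde G D\sqrt{C/B})$ on a compute budget $B$, whatever the horizon. We prove this bound by one induction on the unspent budget. The result holds in expectation for the last iterate, for every $B$, with constant one. The proof needs no regret bound, averaging or limit theorem. It does change the step size, and we show that a change is necessary: with the original $1/\sqrt t$ schedule, the last iterate does not satisfy the bound with any universal constant, even asymptotically. For that schedule we give a short proof of the bound on average over budgets.

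## 1 Introduction

Training a recurrent network, tuning a learning rate and fitting a differential equation all involve a loss that is computed by a long loop or approached as a limit. Such problems have the form

$$\min_{\theta\in\mathcal K}\mathcal L(\theta)=\min_{\theta\in\mathcal K}\lim_{n\to H}\mathcal L_n(\theta),$$

where $\mathcal L_n$ costs more as $n$ grows and the horizon $H$ may be infinite. Beatson and Adams (2019) estimate the gradient without bias by sampling $n$. Their Theorem 4.3 asserts that stochastic gradient descent (SGD) then has a convergence rate, measured in compute, that does not depend on $H$.

Their proof converts the budget into a number of steps with a limit theorem, and then cites the standard analysis of SGD. This leaves two difficulties. The cited analysis controls an average of iterates, while the theorem concerns the last one. It also takes the number of steps to be fixed, while here that number is determined by the same draws as the gradients.

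We remove both difficulties by never counting steps. We scale each step by the budget left after paying for it, and bound the final loss by induction on that budget. The induction uses only convexity and the expansion of one square.

Section 2 recalls the estimator and its origins. Section 3 sets up optimization on a budget and compares earlier analyses. Section 4 states the results, and Section 5 explains what they leave open. Pseudocode is in Appendix A and proofs are in Appendix B. The complete proof of the main result occupies B.1 and B.2.

## 2 Unbiased randomized truncation

### 2.1 The single-sample estimator

Suppose that the $\mathcal L_n$ are differentiable and that they and their gradients converge uniformly. With $\mathcal L_0=0$ and $\Delta_n=\nabla\mathcal L_n-\nabla\mathcal L_{n-1}$, we have $\nabla\mathcal L=\sum_{n=1}^H\Delta_n$. Given positive probabilities $q(n)$ on the integers $1\le n\le H$, the single-sample randomized telescope (RT-SS) is

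$$\hat G(\theta)=\frac{\Delta_N(\theta)}{q(N)},\qquad N\sim q .$$

Whenever the series converges absolutely, $\mathbb E\,\hat G(\theta)=\sum_n\Delta_n(\theta)=\nabla\mathcal L(\theta)$.

### 2.2 A brief history

Random truncation of a series is attributed to von Neumann and Ulam (Forsythe and Leibler, 1950). McLeish (2011) and Rhee and Glynn (2015) developed it as a general way to remove bias, and Blanchet and Glynn (2015) applied it to optimization. Tallec and Ollivier (2017) used it for backpropagation through time. The name and the sampling distributions used below are those of Beatson and Adams.

## 3 Optimizing on a budget

### 3.1 Randomized telescopes with a hard budget

We keep the assumptions of Beatson and Adams. The set $\mathcal K\subset\mathbb R^d$ is convex and compact, with diameter at most $D$ and Euclidean projection $\Pi$. The loss $\mathcal L$ is convex, with minimizer $\theta^\star\in\mathcal K$. Evaluating $\hat G$ costs $N$ units. On $\mathcal K$, one of the following holds.

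- **Polynomial case:** $\|\Delta_n\|\le c\,n^{-p}$ and $q(n)\propto n^{-p-1/2}$, where $p>0$, and $p>3/2$ if $H=\infty$.
- **Geometric case:** $\|\Delta_n\|\le c\,p^n$ and $q(n)\propto p^n$, where $0<p<1$.

From $\theta_0\in\mathcal K$, SGD uses independent draws $N_1,N_2,\ldots$ to form

$$\theta_t=\Pi\big(\theta_{t-1}-\eta_t\hat G_t(\theta_{t-1})\big).$$

The instantaneous regret is $R_t=\mathcal L(\theta_t)-\mathcal L(\theta^\star)$. The first $t$ steps cost $S_t=N_1+\dots+N_t$, so a budget $B$ buys $t(B)=\max\{t:S_t\le B\}$ steps. Since costs are integers, we take $B$ to be a nonnegative integer.

We track the unspent budget with a counter $r_t$, whose expected decrease from the value $r$ is $m(r)$:

$$r_0=B+1,\qquad r_t=(r_{t-1}-N_t)_+,\qquad m(r)=\mathbb E\min(N,r).$$

Step $t$ is affordable exactly when $r_t>0$.

### 3.2 Related work in optimization

Hu et al. (2024) and Paing and Jacot (2026) analyze multilevel gradient estimators in a wider range of cost regimes. They fix the number of steps and bound the expected cost, whereas the theorem studied here caps the cost of every run.

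For a fixed number of steps $T$, Jain et al. (2019) obtained the rate $1/\sqrt T$ for the last iterate. Zamani and Glineur (2023) obtained the optimal constant, using linearly decaying steps and a reference point that moves toward the iterates. Defazio et al. (2023) and Liu and Zhou (2024) gave stochastic versions. We borrow both the linear decay and the moving reference point.

The closest proof technique is that of Condat and Richtárik (2026), who build on an observation of Grimmer and Shen (2026). Their potential is a Moreau envelope whose parameter vanishes at the horizon. Our inductive bound (3), minimized over $u$, is such an envelope plus a noise term.

Our contribution is to index this potential by compute, with a step size that makes the dependence between cost and gradient cancel exactly. No passage from steps to compute is then needed. That passage is not a formality. In the polynomial case with $H=\infty$, a run planned for a constant fraction of $B/\mathbb EN$ steps overspends with probability at least of order $B^{3/2-p}$. For $p<2$ this is larger than the rate to be proved.

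On the negative side, Harvey et al. (2019) showed that steps $1/\sqrt t$ can cost the last iterate a logarithmic factor. Beretta, Cesari and Colomboni (2026) showed this on the real line, and Kornowski and Shamir (2026) showed that no schedule chosen without knowing $T$ attains $1/\sqrt T$. These results concern general subgradient oracles. Our counterexample adapts the idea of exciting coordinates one after another (Harvey et al., 2019; Beretta, Cesari, Colomboni and Paudice, 2026) to a fixed RT-SS problem stopped at $t(B)$.

## 4 Convergence rates with fixed RT estimators

The proofs for this section are collected in Appendix B. Write $C=\mathbb EN$ and $\mathcal H=\sum_{n=1}^Hn^{1/2-p}$. We first record the constants.

**Proposition 4.1. Bounded second moment and compute.** *Let $M=\mathcal H$ in the polynomial case and $M=1/(1-p)$ in the geometric case, and set $\tilde G=cM$. Then $C\le M$ and $\mathbb E\|\hat G(\theta)\|^2\le\tilde G^2$ for all $\theta\in\mathcal K$.*

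This gives the bounds in Theorems 4.1 and 4.2 of Beatson and Adams, who have $C\le M^2$. (Their geometric statement prints $c$ where its proof gives $c^2$.) The quantity $M$ is bounded independently of $H$ in the geometric case. The same holds in the polynomial case when $p>3/2$, since then $\mathcal H\le\zeta(p-1/2)$.

Our main result is the conclusion of their Theorem 4.3, with no asymptotics and no hidden constant.

**Theorem 4.1. Horizon-independent regret of the last iterate.** *For any budget $B$, run SGD with*

$$\eta_t=\alpha\,m(r_{t-1})\,r_t,\qquad \alpha=\frac{D}{\tilde G\sqrt{C(B+1)^3}}. \tag{1}$$

*Then*

$$\mathbb E\,R_{t(B)}\le\tilde GD\sqrt{\frac{C}{B+1}} .$$

The theorem also holds with $C$ replaced throughout by any upper bound. When $N\equiv1$, (1) is the schedule of Zamani and Glineur and the bound is theirs.

Beatson and Adams instead use $\eta_t=\gamma/\sqrt t$. Reading the second moment in their formula as its bound, they print $\gamma=D/\tilde G^2$. The result they cite (Hazan, 2016, Section 3.4) has $\gamma=D/\tilde G$ and returns an average. The next theorem covers every $\gamma$.

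**Theorem 4.2. Regret of the original schedule, averaged over budgets.** *Let $\eta_t=\gamma/\sqrt t$ with $\gamma>0$, and let $\kappa=D^2/\gamma+\gamma\tilde G^2$. For every $B$,*

$$\frac1{B+1}\sum_{b=0}^B\mathbb E\,R_{t(b)}\le\kappa\sqrt{\frac C{B+1}}. \tag{2}$$

*For $\gamma=D/\tilde G$ we have $\kappa=2\tilde GD$.*

By convexity, the right side of (2) also bounds the expected regret of the average of $\theta_{t(0)},\ldots,\theta_{t(B)}$. By Markov's inequality, for $\gamma=D/\tilde G$ the original last-iterate claim holds with constant $2/\varepsilon$ at all but a fraction $\varepsilon$ of the budgets up to $B$. The exceptional budgets cannot be removed.

**Proposition 4.2. Failure of the original schedule at the last iterate.** *For every $\gamma>0$ and integer $J\ge1$, there is a problem in $\mathbb R^{J+1}$ satisfying the geometric case with $H=2$, $c=4$, $p=1/2$ and $D=\sqrt5$, on which SGD with $\eta_t=\gamma/\sqrt t$ has*

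$$\limsup_{B\to\infty}\sqrt B\;\mathbb E\,R_{t(B)}\ge\frac{\gamma J}{216}.$$

All these problems have $\tilde G=8$, $C=4/3$ and the same $D$. So the printed bound $\mathcal O(\tilde GD\sqrt{C/B})$, read with a universal constant, is false. Either the step size or the output must change. Theorems 4.1 and 4.2 prove the two resulting statements, with no additional assumption on the problem.

## 5 Limitations and future work

**Knowledge of the budget.** Schedule (1) needs $B$ in advance. Theorem 4.2 does not, but it controls an average.

**Problem-dependent constants.** Proposition 4.2 lets the dimension grow. It also uses a nonconvex $\mathcal L_1$ with a discontinuous gradient, as the hypotheses allow. We do not decide whether the original schedule attains $\mathcal O(B^{-1/2})$ with a constant that may depend arbitrarily on the problem.

**Other estimators.** The induction applies to any unbiased subgradient estimator with bounded second moment and a positive integer cost of fixed law and finite mean. Cost and estimate may be arbitrarily dependent. We have not treated distributions $q$ that are tuned online.

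## 6 Conclusion

When steps are scaled by the unspent budget, the horizon-independent rate for randomized telescopes follows from one elementary induction, which handles the last iterate and the random number of steps together. The original schedule achieves the same rate on average over budgets.

## A Algorithm pseudocode

**Algorithm 1.** RT-SS optimization on a budget

```
Input: initial θ, budget B, distribution q, α from (1)
r ← B + 1
repeat
    draw N ~ q
    if N ≥ r: return θ                        (no gradient is evaluated)
    θ ← Π(θ − α m(r) (r − N) Δ_N(θ) / q(N))
    r ← r − N
```

## B Proofs

### B.1 Proposition 4.1

**Bounded second moment and compute.** *We have $C\le M$ and $\mathbb E\|\hat G\|^2\le c^2M^2$.*

*Proof.* In the polynomial case write $q(n)=n^{-p-1/2}/Z$, where $1\le Z\le\mathcal H$. Then $C=\mathcal H/Z\le\mathcal H$. Also $\|\hat G\|^2\le c^2Z^2N$, and the right side has mean $c^2Z\mathcal H\le c^2\mathcal H^2$.

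In the geometric case write $q(n)=p^n/Z$. Then $\|\hat G\|\le cZ\le c/(1-p)$, and $C=\sum_{k\ge0}\Pr(N>k)\le\sum_{k\ge0}p^k=1/(1-p)$. ∎

### B.2 Theorem 4.1

**Horizon-independent regret of the last iterate.** *Under (1), $\mathbb E\,R_{t(B)}\le\tilde GD\sqrt{C/(B+1)}$.*

*Proof.* Keep $\alpha$ fixed. Let $V_r(\theta)$ be the expected final loss when the method starts at $\theta$ with counter $r$. Steps vanish once the counter reaches zero, so $V_0=\mathcal L$ and $V_{B+1}(\theta_0)=\mathbb E\,\mathcal L(\theta_{t(B)})$. We show by induction on $r$ that, whenever $\theta$ and $\theta-ru$ lie in $\mathcal K$,

$$V_r(\theta)\le\mathcal L(\theta-ru)+\frac{\|u\|^2}{2\alpha}+\frac{\alpha\tilde G^2C}{2}\,r. \tag{3}$$

The case $r=0$ is immediate. For $r\ge1$, put $m=m(r)\le C$. One draw leads to

$$r'=(r-N)_+<r,\qquad \theta'=\Pi(\theta-\alpha mr'\hat G),\qquad\text{with }\ \mathbb E\,r'=r-m .$$

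The point $\theta-r'u$ lies between $\theta$ and $\theta-ru$, hence in $\mathcal K$. Since $\Pi$ is nonexpansive and fixes this point,

$$\|\theta'-(\theta-r'u)\|\le r'\,\|u-\alpha m\hat G\|.$$

Thus $\theta-r'u=\theta'-r'u'$ for some $u'$ with $\|u'\|\le\|u-\alpha m\hat G\|$, where we take $u'=0$ if $r'=0$. Applying (3) to $(r',\theta',u')$ and averaging over the draw gives

$$V_r(\theta)=\mathbb E\,V_{r'}(\theta')\le\mathbb E\,\mathcal L(\theta-r'u)+\frac{\mathbb E\|u-\alpha m\hat G\|^2}{2\alpha}+\frac{\alpha\tilde G^2C}2\,(r-m).$$

For the first term, convexity along the segment and then the gradient inequality at $\theta$ give

$$\mathbb E\,\mathcal L(\theta-r'u)\le\Big(1-\frac mr\Big)\mathcal L(\theta-ru)+\frac mr\,\mathcal L(\theta)\le\mathcal L(\theta-ru)+m\langle\nabla\mathcal L(\theta),u\rangle .$$

For the second, expand the square and use unbiasedness and $m^2\le Cm$:

$$\frac{\mathbb E\|u-\alpha m\hat G\|^2}{2\alpha}\le\frac{\|u\|^2}{2\alpha}-m\langle\nabla\mathcal L(\theta),u\rangle+\frac{\alpha\tilde G^2C}2\,m .$$

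The inner products cancel, and (3) follows.

Finally take $r=B+1$, $\theta=\theta_0$ and $u=(\theta_0-\theta^\star)/(B+1)$:

$$\mathbb E\,R_{t(B)}\le\frac{D^2}{2\alpha(B+1)^2}+\frac{\alpha\tilde G^2C(B+1)}2=\tilde GD\sqrt{\frac C{B+1}} .\qquad ∎$$

### B.3 Theorem 4.2

**Regret of the original schedule, averaged over budgets.** *For $\eta_t=\gamma/\sqrt t$, we have $\sum_{b=0}^B\mathbb E\,R_{t(b)}\le\kappa\sqrt{C(B+1)}$.*

*Proof.* Let the run continue past the budget, and let $\mathbb E_t$ denote expectation given $N_1,\ldots,N_{t-1}$. Nonexpansiveness, unbiasedness and convexity give the usual inequality

$$\mathbb E_t\|\theta_t-\theta^\star\|^2\le\|\theta_{t-1}-\theta^\star\|^2-2\eta_tR_{t-1}+\eta_t^2\tilde G^2.$$

Set $\Phi_t=\sqrt t\,\|\theta_t-\theta^\star\|^2/(2\gamma)$. Dividing by $2\eta_t$, and using $\sqrt t-\sqrt{t-1}\le1/\sqrt t$ and the diameter bound, we get

$$R_{t-1}\le\Phi_{t-1}-\mathbb E_t\Phi_t+\frac\kappa{2\sqrt t}.$$

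Exactly $r_{t-1}-r_t$ budgets $b\in\{0,\ldots,B\}$ have $t(b)=t-1$. The conditional mean of this count is $m_t:=m(r_{t-1})$. Therefore

$$\sum_{b=0}^B\mathbb E\,R_{t(b)}=\mathbb E\sum_{t=1}^{B+1}m_tR_{t-1}\le\mathbb E\sum_{t=1}^{B+1}m_t(\Phi_{t-1}-\Phi_t)+\kappa\sum_{t=1}^{B+1}\frac{\mathbb E\,m_t}{2\sqrt t}.$$

The first sum on the right is nonpositive, because $m_t\ge0$ is nonincreasing and $\Phi_t\ge0=\Phi_0$. For the second, let $A_t=\sum_{s\le t}\mathbb E\,m_s=B+1-\mathbb E\,r_t$. Since $0<A_t\le Ct$ for $t\ge1$,

$$\frac{\mathbb E\,m_t}{2\sqrt t}\le\sqrt C\,\frac{A_t-A_{t-1}}{2\sqrt{A_t}}\le\sqrt C\big(\sqrt{A_t}-\sqrt{A_{t-1}}\big).$$

These terms sum to $\sqrt{CA_{B+1}}=\sqrt{C(B+1)}$. ∎

### B.4 Proposition 4.2

**Failure of the original schedule at the last iterate.** *For every $\gamma$ and $J$, some problem with $H=2$, $c=4$, $p=1/2$ and $D=\sqrt5$ has $\limsup_B\sqrt B\,\mathbb E\,R_{t(B)}\ge\gamma J/216$.*

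*Proof.* We define a process whose noise visits $J$ coordinates in turn, realize it as RT-SS gradient descent, and bound its regret from below.

**The process.** Fix an integer $\Lambda\ge\max(1,1/\gamma)$ and let $\lambda_j=1/(2^{j+1}\Lambda\gamma)$ for $1\le j\le J$. Then $\lambda_j\le1/4$ and $\eta_t\lambda_j\le1/4$. For $\theta=(x,y)\in\mathbb R^J\times\mathbb R$, set

$$\mathcal K=\{\|x\|\le1\}\times[0,1],\qquad\mathcal L(\theta)=\frac12\sum_j\lambda_jx_j^2+\frac12\lambda_1y^2,\qquad\theta_0=(0,1).$$

Here $q(1)=2/3$ and $q(2)=1/3$. Let $\xi_t=1$ if $N_t=1$ and $\xi_t=-2$ otherwise, so that $\xi_t$ has mean $0$ and variance $2$.

For each power of two $k\ge2^{J+2}\Lambda$, put $n=k^2$ and $w=\Lambda k$. Let $v_t$ be the unit vector along $x_j$ when

$$2^jw\le n-t<2^{j+1}w,\qquad 1\le j\le J.$$

These times lie in $(n/2,n]$, so different values of $k$ do not conflict. At all other times let $v_t=0$. Define

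$$\theta_t=\Pi\big(\theta_{t-1}-\eta_t(\nabla\mathcal L(\theta_{t-1})+\xi_tv_t)\big). \tag{4}$$

**Realization as a telescope.** The coordinate $y_t=\prod_{s\le t}(1-\eta_s\lambda_1)$ is deterministic and decreases strictly to zero. Each $\theta_t$ has finitely many possible values. Hence every reachable point $a$ is isolated among the reachable points, and it determines the index $t$ of the step taken from it. Write $v_a$ for that $v_t$.

Choose disjoint balls about the points $a$, with radii $\delta_a\le y(a)^2/2$, and let

$$h(\theta)=\sum_a\langle v_a,\theta-a\rangle\Big(1-\frac{\|\theta-a\|^2}{\delta_a^2}\Big)_+^2 .$$

The sum is locally finite away from $y=0$, and $|h|\le2y^2$. So $h$ is differentiable everywhere, with $\nabla h(a)=v_a$ and zero gradient outside the balls. Inside a ball, put $s=\|\theta-a\|^2/\delta_a^2$. There $\nabla h$ is the image of $v_a$ under a symmetric matrix with eigenvalues $(1-s)^2$ and $(1-s)(1-5s)$, so $\|\nabla h\|\le1$.

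Take $\mathcal L_1=\frac23(\mathcal L+h)$ and $\mathcal L_2=\mathcal L$. Then

$$\Delta_1=\tfrac23(\nabla\mathcal L+\nabla h),\qquad\Delta_2=\tfrac13(\nabla\mathcal L-2\nabla h).$$

Since $\|\nabla\mathcal L\|\le1$ on $\mathcal K$, the geometric case holds with $c=4$ and $p=1/2$. Moreover $\hat G_t=\nabla\mathcal L+\xi_t\nabla h$, so SGD is exactly (4).

**The iterate at time $n$.** Let $k\to\infty$, and put $n_0=n-2^{J+1}w\ge n/2$. There is no noise in $(n/4,n_0]$, so $\|x_{n_0}\|\le e^{-\lambda_J\gamma k/4}$.

Run (4) from $n_0$ to $n$ without the projection. At each time, each coordinate of $x$ is an exponentially small term plus a linear combination of the $\xi_t$. The coefficients are deterministic and their squares sum to $\mathcal O(1/k)$. By Hoeffding's inequality and a union bound over $\mathcal O(k)$ steps, this run stays in $\mathcal K$, and so agrees with (4), with probability $1-o(1)$.

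At time $n$, the combination in coordinate $j$ has $2^jw$ terms, with coefficients of size $\eta_t\prod_{s=t+1}^n(1-\eta_s\lambda_j)$. The product has fewer than $2^{j+1}w$ factors, each equal to $1-(1+o(1))/(2^{j+1}w)$. For large $k$ the sizes therefore lie in $[\gamma/(3k),\,2\gamma/k]$, and the combination has variance

$$\sigma_j^2\ge2\cdot2^jw\cdot\frac{\gamma^2}{9k^2}=\frac{\gamma}{9k\lambda_j}.$$

Its summands are independent and uniformly $o(\sigma_j)$. Lindeberg's central limit theorem gives $\Pr(|x_{n,j}|\ge\sigma_j/2)\ge0.6$ for large $k$.

**The iterate at time $t(B)$.** Take $B=\lfloor C(n-w)\rfloor$. Since $C=4/3$ and $\operatorname{Var}N=2/9$, Chebyshev's inequality for $S_{n-2w}$ and $S_n$ gives

$$\Pr\big(t(B)\notin[n-2w,\,n]\big)\le2\cdot\frac{2n/9}{(Cw)^2}\le\frac14 .$$

The steps in $(n-2w,n]$ have no noise and only shrink each coordinate. Thus $|x_{t(B),j}|\ge|x_{n,j}|$ whenever $t(B)\in[n-2w,n]$. It follows that $\Pr(|x_{t(B),j}|\ge\sigma_j/2)\ge0.6-0.25>1/3$, and

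$$\mathbb E\,R_{t(B)}\ge\sum_{j=1}^J\frac13\cdot\frac{\lambda_j}2\cdot\frac{\sigma_j^2}4\ge\frac{\gamma J}{216\,k}.$$

Since $B\ge k^2$ for large $k$, the claim follows. ∎
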